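# Buying Cheap from Short Lists: Nearly Tight Hardness of Min-Buying Pricing at Every List Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unit-demand pricing with unlimited supply in the min-buying model. Each of $m$ consumers has positive budgets for at most $\ell$ products and buys the cheapest one she can afford. A single price approximates the optimal revenue within $1+\ln m$. If no price ladder is imposed, random partitioning does so within $\alpha_\ell=\ell^\ell/(\ell-1)^{\ell-1}$. We determine how the hardness of the problem depends on $m$ and $\ell$ jointly.

Fix $\varepsilon>0$. Either assume $\mathrm P\ne\mathrm{NP}$ and let $\Gamma=(\ln m)^\varepsilon$, or assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O((\log\log n)^2)})$ and let $\Gamma=(\ln\ln m)^{C(\varepsilon)}$. For $\ell\ge\Gamma\ln m$, no polynomial time algorithm achieves ratio $(1-\varepsilon)\ln m$, with or without a ladder. For $2\le\ell\le(\ln m)/\Gamma$ and no ladder, none achieves $(1-\varepsilon)\alpha_\ell$. The earlier bounds for growing parameters were $\log^{1-\varepsilon}m$ and $\ell^{1-\varepsilon}$.

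We also give a $(1+\varepsilon)\alpha_\ell$-approximation under a price ladder. Under either assumption, the best ratio is thereby determined within a factor $O(\Gamma)$ for every $\ell$ and both versions of the problem.

## 1 Introduction

A seller who has recorded which products her customers consider, and what they would pay, would like to turn these records into prices. Rusmevichientong, Van Roy and Glynn [20] formulated this task as non-parametric multi-product pricing. Every consumer buys at most one of the products she can afford. In the *min-buying* model she takes the cheapest, and in the *rank-buying* model she takes the one she ranks first. The seller may have to respect a *price ladder*, which is a prescribed order of the prices.

Two simple algorithms are known for min-buying. One charges the same price for everything and loses a factor $1+\ln m$ on $m$ consumers [1, 13]. The other exploits the fact that a consumer considers only a short *list* of at most $\ell$ products. It withdraws most products at random and loses a factor $\alpha_\ell\le e\ell$, but it does not respect a ladder [4, 6].

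Briest and Krysta [6] proved that, for some $\delta>0$, ratio $O(\log^\delta m)$ is impossible with or without a ladder unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. We strengthen their theorem to a bound that is sharp in the ratio and nearly sharp in the list length. Unless $\mathrm P=\mathrm{NP}$, ratio $(1-\varepsilon)\ln m$ is impossible already for lists of length $(\ln m)^{1+\varepsilon}$. Under a slightly stronger assumption, length $\ln m\cdot(\ln\ln m)^{O(1)}$ suffices. We also show that length $\Omega(\log m)$ is necessary even under a ladder.

### 1.1 Related Work

Briest [5] extended the lower bounds of [6], under different assumptions, to *uniform budgets*, where all positive budgets of a consumer are equal. Chalermsook, Chuzhoy, Kannan and Khanna [7] proved hardness $\log^{1-\varepsilon}m$ unless NP has quasi-polynomial algorithms. Closest to our work, Chalermsook, Laekhanukit and Nanongkai [8] proved hardness $\min\{\ell^{1-\varepsilon},|\mathcal P|^{1/2-\varepsilon}\}$ under the Exponential Time Hypothesis, where $\mathcal P$ is the set of products. These results concern uniform budgets without a ladder. With a ladder, the uniform case is solvable in polynomial time [20].

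Building on Khandekar et al. [14], Lee [15] showed that $\alpha_2=4$ is optimal for $\ell=2$ under the Unique Games Conjecture. A proof of that conjecture has been announced [18]. It is stated for constant parameters, and we do not use it. For min-buying with independent or symmetric random valuations, see [11].

### 1.2 Preliminaries

Supply is unlimited throughout, and we use the problem names of [6].

**Definition 1.** An instance consists of products $\mathcal P$, a family $\mathcal C$ of $m$ individually listed consumers, and rational budgets $b(c,e)\ge0$. Under prices $p$, consumer $c$ can *afford* $e$ if $p(e)\le b(c,e)$. In UDP-MIN she buys a cheapest affordable product, if there is one. In UDP-RANK she buys the first affordable product in her ranking. The goal is to maximize the total payment. The suffix PL indicates a constraint $p(e_1)\le\dots\le p(e_{|\mathcal P|})$, and NPL indicates its absence.

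The *list* of $c$ is $\{e:b(c,e)>0\}$. In lower bounds, the bound $\ell=\ell(m)\ge2$ on the list length is any integer function computable in time polynomial in $m$. "Not approximable within $\rho(m)$" means that no polynomial time algorithm has this ratio for all large $m$. Note that
$$1/\alpha_\ell=\max_{0\le y\le1}y(1-y)^{\ell-1}.$$

Given $\varepsilon\in(0,1)$, each lower bound holds in two settings.

- **Setting A.** Assume $\mathrm P\ne\mathrm{NP}$, and let $\Gamma=(\ln m)^\varepsilon$.
- **Setting B.** Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O((\log\log n)^2)})$, and let $\Gamma=(\ln\ln m)^C$ for a sufficiently large constant $C$ depending only on $\varepsilon$.

### 1.3 Contributions

**Min-Buying:** Figure 1 summarizes the results. Without a ladder, the lower and upper bounds agree in the leading constant whenever $\ell$ lies outside the window between $(\ln m)/\Gamma$ and $\Gamma\ln m$.

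| Variation | List length | Previous lower | New lower | Upper |
|---|---|---|---|---|
| UDP-MIN-NPL | $\ell\ge\Gamma\ln m$ | $\log^{1-\varepsilon}m$ [7, 8] | $(1-\varepsilon)\ln m$ | $1+\ln m$ |
| UDP-MIN-PL | $\ell\ge\Gamma\ln m$ | $\log^\delta m$ [6] | $(1-\varepsilon)\ln m$ | $1+\ln m$ |
| UDP-MIN-NPL | $\ell\le(\ln m)/\Gamma$ | $\ell^{1-\varepsilon}$ [8] | $(1-\varepsilon)\alpha_\ell$ | $\alpha_\ell$ |
| UDP-MIN-PL | $\ell\le\Gamma\ln m$ | $\ell^\delta$ [6] | $(1-\varepsilon)\ell/\Gamma$ | $(1+\varepsilon)\alpha_\ell$ (new) |

*Figure 1: New lower bounds hold in Settings A and B. Previous ones hold under the assumptions of the cited papers.*

**Techniques:** We retain from [6] the geometric price levels, the small offsets that accommodate a ladder, and the use of cheap products to block expensive sales. Earlier reductions for growing parameters encode independent sets or induced matchings of small density, and this density is lost in the ratio. We start from constraints with few admissible tuples and attach a small random set of forbidden values to each consumer or product. A good assignment almost always avoids this set. If there is no good assignment, a seller who sells much must use many values of some variable, and one of them is then forbidden.

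The constraints come from Chan's construction [9], which we analyze with explicit parameters. For short lists we encode labels by prices, as in [14, 15]. Drawing the blocking level from a geometric distribution then yields the constant $\alpha_\ell$ with only $O(\ell)$ levels.

**Rank-Buying:** Both lower bounds carry over if budgets need not be consistent with the rankings.

**Outline:** Section 2 proves the results on min-buying. Section 3 treats rank-buying, and Section 4 lists open problems. Appendix A constructs the constraints.

## 2 Min-Buying

We first prove the two lower bounds and then give the algorithm for price ladders.

### 2.1 Hardness of Approximation

A *constraint system* over $\mathbb F_q$ has disjoint variable sets $V_1,\dots,V_d$ and a family $U$ of constraints, with repetitions allowed. A constraint $u$ has variables $u_i\in V_i$ for $i\in[d]$ and a set $\Sigma_u\subseteq\mathbb F_q^d$ of exactly $A$ *admissible* tuples. An assignment $x$ satisfies $u$ if $x_u=(x(u_1),\dots,x(u_d))\in\Sigma_u$. We write $U_v$ for the family of constraints containing $v$, and we discard unused variables.

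The following proposition is proved in Appendix A.

**Proposition 2.1.** *Fix $\eta\in(0,1)$ with $1/\eta$ an integer. From a 3SAT formula of sufficiently large size $N$ one can compute an integer $L\ge\ln N$ and, in time $2^{O(L)}$, a constraint system with the following properties, where $\lambda=\lceil\ln L\rceil$.*

1. *For Setting A, $L=O_\eta(\log N)$ and $A\le L^\eta$. For Setting B, $L=O(\log N(\log\log N)^2)$ and $A\le\lambda^{O_\eta(1)}$.*
2. *$d\le\lambda$, $\ \lambda^8\le q\le2\lambda^8$, and $|U|\le e^{\eta L}$.*
3. *If the formula is satisfiable, some assignment satisfies at least a $1-\eta$ fraction of $U$.*
4. *Otherwise, for all sets $\Lambda(v)\subseteq\mathbb F_q$ of size at most $\lambda^4$, at most an $L^{-2}$ fraction of the constraints $u$ have a tuple $a\in\Sigma_u$ with $a_i\in\Lambda(u_i)$ for $\eta d$ or more positions $i$.*

To keep the reductions small and deterministic we use discrepancy sets for combinatorial rectangles.

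**Proposition 2.2** ([2]). *For all $n,t$ and $\tau\in(0,1/2)$ there is an integer $S=(nt)^{O(1)}e^{O(\ln^2(1/\tau))}$ with the following property. Given at most $t$ rational distributions $\mathcal D_i$ with supports of size at most $n$, one can list $S$ tuples from the product of the supports such that, for all sets $R_i$, the fraction of tuples in $\prod_iR_i$ is within $\tau$ of $\prod_i\mathcal D_i(R_i)$. The time is polynomial in $S$ and the input length.*

The result in [2] is for uniform distributions. The stated form follows by approximating each $\mathcal D_i$, within total variation $\tau/(2t)$ and inside its support, by an image of the uniform distribution on $\lceil2nt/\tau\rceil$ points. We call the list a *sample*. The reductions always use $t=L^3$ and $\tau=L^{-3}$, so $S=n^{O(1)}e^{o(L)}$.

Both reductions share the following conventions. Choose $\eta$ small in terms of $\varepsilon$, apply Proposition 2.1, and let $m=2^L$. Constants hidden in $O(\eta)$ and $O(\eta L)$ are absolute, and $L$ is large in terms of $\eta$. By property 1 and the choice of $\eta$ and $C$,
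$$A\lambda^{14}\le\Gamma.\tag{1}$$
We create at most $m$ consumers and pad with consumers whose lists are empty. The instances are built in time $2^{O(L)}$. A polynomial time algorithm separating the satisfiable from the unsatisfiable case therefore contradicts the assumption of the setting.

A *mask* is a map $\varphi:\mathbb F_q\to[\lambda^2]$, and its *forbidden set* is $Z_\varphi=\varphi^{-1}(1)$. There are $e^{o(L)}$ masks. Call $(u,\varphi)$ *good* for $x$ if $x$ satisfies $u$ and no $x(u_i)$ is forbidden. For the assignment of property 3, the fraction of good pairs is at least $1-\eta-d/\lambda^2\ge1-2\eta$.

**Theorem 2.1.** *In Settings A and B, UDP-MIN-{PL,NPL} with lists of length at most $\ell$ is not approximable within $(1-\varepsilon)\min\{\ln m,\ell/\Gamma\}$. In particular, it is not approximable within $(1-\varepsilon)\ln m$ for $\ell=\lceil\Gamma\ln m\rceil$.*

*Proof.* Let $\rho=\min\{\ln m,\ell/\Gamma\}$. We may assume $\rho\ge1$, since no algorithm has ratio below 1. Let $S$ be the sample size for supports of size $|U|$, and put $M=|U|\lambda^{2q}S=e^{O(\eta L)}$. Choose an integer $n\le m/M$ with
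$$(1-O(\eta))\rho\le\ln n\le2\rho.$$
Let $J=\lceil\log_{1+\eta}n\rceil=O(\rho/\eta)$, and let $\beta_j=(1+\eta)^{j-J}$ for the *levels* $j=0,\dots,J$.

**Products / Price Ladder Constraint:** There is a product $(u,a,j)$ for every $u\in U$, $a\in\Sigma_u$ and level $j$. The ladder orders products by increasing level, and arbitrarily within a level. Choose thresholds $\theta(e)$ that increase strictly along the ladder, with $\theta(e)\in(\beta_j/(1+\eta),\beta_j]$ on level $j$.

**Consumers:** For each $u$, take a sample of the following independent draws. For every position $i$ and level $j$, draw $\lambda^{12}$ uniform elements of $U_{u_i}$. A *group* is specified by $u$, a mask $\varphi$, and a tuple of this sample, so there are $M$ groups.

The *targets* of the group on level $j$ are the products $(u,a,j)$ with $a\in\Sigma_u$. Its *blockers* on level $j$ are the products $(u',a',j)$ such that, for some $i$, the constraint $u'$ was drawn for $(i,j)$ and $a'_i\in Z_\varphi$.

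The group has consumers $k=1,\dots,n$. The level of consumer $k$ is the largest $j$ with $\beta_j\le1/k$. Her list consists of the targets on her level and all blockers on her level or below. Her budget for each listed product $e$ is $\theta(e)$. By (1), the list has length at most
$$A+(J+1)d\lambda^{12}A\le\rho A\lambda^{14}\le\ell.$$
Observe that at most $1/\beta_j$ consumers of a group have level $j$ or higher.

**Completeness:** Let $x$ be as in property 3. Price $e=(u,a,j)$ at $\theta(e)$ if $a=x_u$, and at $\theta(e)+\gamma$ otherwise. Here $\gamma>0$ is smaller than every gap between thresholds, so the prices respect the ladder.

Consider a group with $(u,\varphi)$ good. Each blocker $(u',a',j)$ has a position with $u'_i=u_i$ and $a'_i\in Z_\varphi$. Hence $a'\ne x_{u'}$, and the blocker is unaffordable. Consumer $k$ can afford exactly one target and pays at least $(1+\eta)^{-2}/k$. The revenue is at least $(1-O(\eta))M\rho$.

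**Soundness:** Suppose the formula is unsatisfiable, and fix any prices, which need not respect the ladder. Call $e$ *cheap* if $p(e)\le\theta(e)$. For a given group, let $j^*$ be the lowest level with a cheap blocker, or $\infty$ if there is none.

Consumers of level at least $j^*$ pay at most $\beta_{j^*}$ each, hence at most 1 in total. The consumers of any one level $j<j^*$ also pay at most 1 in total, and they pay nothing unless level $j$ has a cheap target. The group therefore pays at most $1+Y$, where $Y$ counts the levels $j<j^*$ with a cheap target. We show that $\mathbb E Y=o(1)$ for a uniformly random group.

For $v\in V_i$ and $b\in\mathbb F_q$, let $w_j(v,b)$ be the fraction of $u\in U_v$ that have a cheap product $(u,a,j)$ with $a_i=b$. Call $b$ *heavy for $v$ at level $j$* if
$$w_0(v,b)+\dots+w_j(v,b)\ge\lambda^{-10}.$$
Let $\Lambda(v)$ consist of the first $\lambda^4$ values to become heavy for $v$, with ties broken arbitrarily, or of all such values if there are fewer. Every pair $(u,j)$ with a cheap product $(u,a,j)$ falls into one of three cases.

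*Case 1: some $u_i$ has at least $\lambda^4$ heavy values at level $j$.* Condition on $u$. The set $Z_\varphi$ misses all these values with probability at most $(1-\lambda^{-2})^{\lambda^4}\le e^{-\lambda^2}$. If it contains such a value $b$, then by Proposition 2.2 the probability that no blocker of level at most $j$ is cheap is at most
$$\prod_{j'\le j}\bigl(1-w_{j'}(u_i,b)\bigr)^{\lambda^{12}}+L^{-3}\le e^{-\lambda^2}+L^{-3}.$$
So $j<j^*$ has probability at most $L^{-2}$. This case contributes at most $(J+1)L^{-2}$ to $\mathbb EY$.

*Case 2: some $a_i$ is not heavy for $u_i$ at level $j$.* For fixed $v$ and $b$, the sum of $w_j(v,b)$ over the levels at which $b$ is not heavy is below $\lambda^{-10}$. Sum over $b$, average over $v=u_i$, and sum over $i$. The contribution is at most $dq\lambda^{-10}\le2/\lambda$.

*Case 3: neither of the above.* Then $a_i\in\Lambda(u_i)$ for all $i$. By property 4 this case contributes at most $(J+1)L^{-2}$.

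Since $J=O(L/\eta)$, the revenue is at most $(1+o(1))M$. The gap between the satisfiable and unsatisfiable cases is $(1-O(\eta))\rho>(1-\varepsilon)\rho$, with or without the ladder. ∎

Without a ladder, Theorem 2.1 also holds for uniform budgets, the case treated in [7, 8]. Give a consumer of level $j$ the budget $\beta_j$ on her entire list. For completeness, price $(u,a,j)$ at $\beta_j$ if $a=x_u$ and at 2 otherwise. For soundness, call a product of level $j$ cheap if it costs at most $\beta_j$. Let $j^*$ be the least $j$ such that some blocker of level at most $j$ costs at most $\beta_j$. The bound $1+Y$ remains valid, and $j<j^*$ still implies that no blocker of level at most $j$ is cheap. The three cases are unchanged.

For short lists and no ladder, a second reduction removes the factor $\Gamma$ from the ratio.

**Theorem 2.2.** *In Settings A and B, if $2\le\ell\le(\ln m)/\Gamma$ for all large $m$, then UDP-MIN-NPL with lists of length at most $\ell$ is not approximable within $(1-\varepsilon)\alpha_\ell$.*

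*Proof.* Put $W=\ell/\eta$ and $J=\ell/\eta^2$, and define
$$\kappa_s=\frac1W\Bigl(1-\frac1W\Bigr)^{s-1},\qquad\beta_{j,r}=L^{3((j-1)A+r)}.$$
Number the tuples of each $\Sigma_u$ by $r=1,\dots,A$.

**Products:** There is a product $f=(u,\varphi,j)$ for every constraint $u$, mask $\varphi$ and level $j\in[J]$.

**Consumers:** Fix $f=(u,\varphi,j)$ and $r$, and let $a$ be the $r$-th tuple of $\Sigma_u$. A random *blocker* is drawn as follows. Choose each level $j'<j$ with probability $\kappa_{j-j'}$, and return nothing with the remaining probability. Having chosen $j'$, choose $i\in[d]$ uniformly, then $u'\in U_{u_i}$ uniformly, and a mask $\varphi'$ uniformly subject to $a_i\in Z_{\varphi'}$. Return $(u',\varphi',j')$.

Take a sample of $\ell-1$ independent draws. Its size $S$ can be taken to be the same for all $(f,r)$. For each tuple, create $\beta_{J,A}/\beta_{j,r}$ identical consumers. They have budget $\beta_{j,r}$ for $f$ and budget $\beta_{j',A}$ for each drawn blocker of level $j'$.

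By (1), $\ln\beta_{J,A}\le3\ell A\lambda/\eta^2=o(L)$. There are thus $e^{O(\eta L)}\le m$ consumers. We measure revenue in units of $|\mathcal P|S\beta_{J,A}$. It then equals the average over $f$ of the sum over $r$ of the mean payment of the consumers of $(f,r)$ divided by $\beta_{j,r}$.

**Completeness:** Let $x$ be as in property 3. If $(u,\varphi)$ is good and $x_u$ is the $r$-th tuple, price $f=(u,\varphi,j)$ at $\beta_{j,r}$. Price all other products above every budget. A blocker drawn for such a pair $(f,r)$ has $x(u'_i)=a_i\in Z_{\varphi'}$, so it is unaffordable. The revenue is at least $1-2\eta$.

**Soundness:** Suppose the formula is unsatisfiable, and fix prices. Call $f=(u,\varphi,j)$ *cheap* if $p(f)\le\beta_{j,A}$. For cheap $f$, let $r(f)$ be the least $r$ with $p(f)\le\beta_{j,r}$. Let $\psi(f)$ be the probability that one draw for $(f,r(f))$ returns a cheap product.

A consumer of $(f,r)$ with a cheap blocker pays at most $L^{-3}\beta_{j,r}$. Any other consumer of $(f,r)$ pays nothing unless $f$ is cheap and $r\ge r(f)$, and she pays at most $L^{-3}\beta_{j,r}$ if $r>r(f)$. As $A\le L$, the revenue is at most
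$$\mathbb E_f\bigl[\mathbf 1_{f\text{ cheap}}\,(1-\psi(f))^{\ell-1}\bigr]+O(L^{-2}).\tag{2}$$

Let $\delta_j(v)$ be the fraction of cheap products among the $(u,\varphi,j)$ with $u\in U_v$, and put
$$D_j(v)=\sum_{j'<j}\kappa_{j-j'}\delta_{j'}(v).$$
We first show that conditioning a mask on one forbidden value rarely helps the seller. Fix $j$ and $v$, and let
$$G(\varphi)=\sum_{j'<j}\kappa_{j-j'}\Pr_{u\in U_v}[(u,\varphi,j')\text{ is cheap}].$$
Then $0\le G\le1$ and $\mathbb EG=D_j(v)$. Define
$$\Lambda_j(v)=\bigl\{b:\ \mathbb E[G\mid b\in Z_\varphi]<(1-\eta)D_j(v)-L^{-3}\bigr\}.$$
Suppose this set contains $\lambda^4$ values, and let $X$ count how many of them are forbidden. Then $X$ is binomial with mean $\lambda^2$, and
$$\mathbb E[GX]<\lambda^2\bigl((1-\eta)D_j(v)-L^{-3}\bigr).$$
On the other hand, the Chernoff bound gives
$$\mathbb E[GX]\ge(1-\eta)\lambda^2\bigl(D_j(v)-e^{-\eta^2\lambda^2/2}\bigr).$$
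These are contradictory for large $L$, so $|\Lambda_j(v)|<\lambda^4$.

Apply property 4 to the sets $\Lambda_j$, separately for each $j$. Outside an $L^{-2}$ fraction of all products, the tuple $a$ numbered $r(f)$ of a cheap product $f$ has $a_i\notin\Lambda_j(u_i)$ on a set $I$ of at least $(1-\eta)d$ positions. With $y_j(v)=(1-\eta)^2D_j(v)$, this gives
$$\psi(f)\ge\frac1{|I|}\sum_{i\in I}y_j(u_i)-L^{-3}.$$
The function $(1-y)^{\ell-1}$ is decreasing, convex and $\ell$-Lipschitz on $[0,1]$, and $\ell\le L$. Hence
$$(1-\psi(f))^{\ell-1}\le\frac1{(1-\eta)d}\sum_{i=1}^d(1-y_j(u_i))^{\ell-1}+L^{-2}.$$
Put $z_j(v)=(1-\eta)^2\delta_j(v)$. Conditioning on $u_i$ shows that (2) is at most
$$(1-\eta)^{-3}\,\mathbb E_v\Bigl[\frac1J\sum_{j=1}^Jz_j(v)(1-y_j(v))^{\ell-1}\Bigr]+O(L^{-2}),\tag{3}$$
where $v=u_i$ for uniform $u$ and $i$.

Fix $v$ and omit it from the notation. The definition of $\kappa$ gives $y_{j+1}=(1-1/W)y_j+z_j/W$, that is,
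$$z_j=y_{j+1}+(W-1)(y_{j+1}-y_j).$$
By convexity of $(1-y)^\ell$,
$$z_j(1-y_{j+1})^{\ell-1}\le\frac1{\alpha_\ell}+\frac{W-1}{\ell}\Bigl((1-y_j)^\ell-(1-y_{j+1})^\ell\Bigr).$$
Also $1-y_{j+1}\ge(1-1/W)(1-y_j)$ and $(1-1/W)^{\ell-1}\ge1-\eta$. Summing over $j$, the differences telescope, and we obtain
$$\frac1J\sum_jz_j(1-y_j)^{\ell-1}\le\frac1{1-\eta}\Bigl(\frac1{\alpha_\ell}+\frac\eta\ell\Bigr).$$
Since $\alpha_\ell\le e\ell\le eL$, the bound (3) is at most $(1+O(\eta))/\alpha_\ell$. The gap exceeds $(1-\varepsilon)\alpha_\ell$. ∎

### 2.2 An $O(\ell)$-Approximation with a Price Ladder

We recall the two known upper bounds. If the best single price earns $E$, the $k$-th largest of the consumers' maximum budgets is at most $E/k$. This gives ratio $1+\ln m$.

The algorithm of [4, 6] keeps each product with probability $1/\ell$ and makes the others unaffordable. It prices each kept product optimally for the consumers whose lists contain no other kept product. The product that a consumer buys in the optimum is isolated in her list with probability at least $1/\alpha_\ell$. For $\ell\le\ln m$, Proposition 2.2 derandomizes this at the cost of a factor $1+\varepsilon$.

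Under a ladder, products cannot be withdrawn individually. We apply the random choice to whole price classes of an optimal solution, and then search for the resulting prices. The search enumerates rounded revenues, a device familiar from the multiple knapsack problem [10].

**Theorem 2.3.** *For every fixed $\varepsilon>0$, UDP-MIN-PL with lists of length at most $\ell$ can be approximated within $(1+\varepsilon)\alpha_\ell$ in deterministic polynomial time. Here $\ell\ge2$ may be part of the input.*

*Proof.* Let $B>0$ be the largest budget, and let $\eta$ be a small rational constant. Put $h=\lceil\log_{1+\eta}(m/\eta)\rceil$ and $g_i=B(1+\eta)^{i-h}$ for $0\le i\le h+1$. A *grid assignment* respects the ladder and uses only these prices. Let $G$ be the best revenue of a grid assignment. Then $B\le G\le\mathrm{OPT}\le mB$.

**A good grid assignment exists.** Take optimal prices. Raise those below $g_0$ to $g_0$, and replace those of at least $g_{h+1}$ by $g_{h+1}$. For $0\le i\le h$, class $i$ consists of the products with optimal price in $[g_i,g_{i+1})$. Independently for each class, round all its prices down to $g_i$ with probability $1/\ell$, and up to $g_{i+1}$ otherwise. The result respects the ladder.

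Consider a consumer who originally buys from class $i$. With probability at least $1/\alpha_\ell$, class $i$ is rounded down and all lower classes meeting her list, of which there are at most $\ell-1$, are rounded up. Products that originally cost less than $g_i$ then remain unaffordable to her, and she pays $g_i$. Consumers who originally pay less than $g_0$ contribute at most $\eta B$ in total. Hence
$$G\ge\frac{1-\eta}{1+\eta}\cdot\frac{\mathrm{OPT}}{\alpha_\ell}.$$

**Finding a grid assignment.** Describe a grid assignment by cuts $0=t_{-1}\le t_0\le\dots\le t_h\le|\mathcal P|$. Ladder positions in $(t_{i-1},t_i]$ have price $g_i$, and the remaining positions have price $g_{h+1}$. The revenue $R_i$ from consumers paying $g_i$ depends only on $t_0,\dots,t_i$.

Try every $E\in\{B,2B,4B,\dots\}$ with $E\le mB$, and let $\omega=\eta E/(h+1)$. Try every vector of non-negative integers $(k_0,\dots,k_h)$ with sum at most $2(h+1)/\eta$. There are at most $2^{(h+1)(1+2/\eta)}$ such vectors, which is polynomial in $m$. For $i=0,\dots,h$ in turn, choose the least $t_i\ge t_{i-1}$ with $R_i\ge k_i\omega$, and discard the vector if there is none. Output the best assignment found.

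Let $t_i^*$ and $R_i^*$ belong to a best grid assignment. Consider the trial with $E\le G<2E$ and $k_i=\lfloor R_i^*/\omega\rfloor$. We show by induction that $t_i$ exists and $t_i\le t_i^*$.

Suppose this holds below $i$, and try the cut $t_i^*$. Each of the first $t_{i-1}^*$ products costs at least as much as in the best grid assignment. The products in $(t_{i-1}^*,t_i^*]$ cost $g_i$ in both assignments. So every consumer who pays $g_i$ in the best grid assignment still does, and $R_i\ge R_i^*\ge k_i\omega$. This completes the induction.

The trial earns at least $G-(h+1)\omega\ge(1-\eta)G$. Choosing $\eta$ small proves the theorem. ∎

**Corollary 2.1.** *Let $\rho^*=\min\{\alpha_\ell,\ln m\}$. For large $m$, UDP-MIN-{PL,NPL} is approximable within $(1+\varepsilon)\rho^*$. In Settings A and B, neither version is approximable within $(1-\varepsilon)\rho^*/(e\Gamma)$. In these settings ratio $(1-\varepsilon)\rho^*$ is impossible for both versions if $\ell\ge\Gamma\ln m$, and for UDP-MIN-NPL if $\ell\le(\ln m)/\Gamma$.*

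## 3 Rank-Buying

Budgets are *consistent* if they never increase along a consumer's ranking. As in [6], the lower bounds transfer when consistency is not required.

**Theorem 3.1.** *Theorems 2.1 and 2.2 hold, under the same assumptions, for UDP-RANK with budgets that need not be consistent.*

*Proof.* In both reductions, let each consumer rank her list by increasing budget, followed by all other products. Every consumer counted for completeness can afford exactly one product, so her payment is unchanged. Soundness used the selection rule only to conclude that a consumer who can afford a blocker pays at most her budget for that blocker. This ranking guarantees the same. ∎

## 4 Conclusions and Open Problems

In Settings A and B, the better of two elementary algorithms is asymptotically optimal for min-buying without a ladder, unless $\ell$ is within a factor $\Gamma$ of $\ln m$. Inside this window our bounds differ by a factor $O(\Gamma)$. In particular, we do not know whether lists of length $O(\log m)$ suffice for hardness $\Omega(\log m)$.

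With a ladder, our bounds are sharp for $\ell\ge\Gamma\ln m$. The proof of Theorem 2.2 lets a product choose among widely separated prices, which a ladder forbids. It remains open whether a ladder permits a ratio below $\alpha_\ell$ for short lists.

## A Constraint Systems with Few Admissible Tuples

A *Label Cover* instance is a bipartite multigraph with edge set $\mathcal E$ and a map $\pi:[R]\to[R]$ on each edge $(w,v)$. A labeling satisfies the edge if $\pi$ sends the label of $w$ to the label of $v$. The *value* is the largest fraction of edges satisfied by one labeling.

**Theorem A.1.** *There is a constant $c_0$ such that, for $\sigma\le1/2$, 3SAT of size $N$ reduces to distinguishing value 1 from value at most $\sigma$ with either of the following parameters.*

- *(a) [3, 19] $|\mathcal E|=N^{O(\log(1/\sigma))}$ and $R\le\sigma^{-c_0}$.*
- *(b) [16] $|\mathcal E|=N^{O(1)}$ and $\ln R\le\sigma^{-c_0}$, provided $\sigma\ge1/\log N$.*

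*The time is polynomial in $N$ and the output size. Moreover [12, Corollary 1.3], the $r$-fold parallel repetition of an instance of value at most $\sigma$ has value at most $(4\sigma)^{r/4}$. It has $|\mathcal E|^r$ edges and $R^r$ labels, and it preserves value 1.*

Let $q\in[\lambda^8,2\lambda^8]$ be prime, $3\le K\le\lambda$, and $\nu=\lambda^{-4}$. The following test with $K$ players is Chan's direct sum construction [9] for the code
$$H=\{(s+s'i)_{i\in[K]}:s,s'\in\mathbb F_q\}.$$

1. Independently for each round $j\in[K]$, choose an edge $(w_j,v_j)$ with map $\pi_j$, and strings $y_j,z_j\in\mathbb F_q^R$, all uniformly.
2. In round $j$, player $j$ receives $(v_j,z_j+c_j\mathbf 1)$ for a uniform $c_j\in\mathbb F_q$. Each player $i\ne j$ receives $(w_j,\ z_j\circ\pi_j+(i-j)y_j)$.
3. Before delivery, each entry of each of the $K^2$ strings is independently replaced by a uniform value with probability $\nu$.
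4. Player $i$ answers with some $o_i\in\mathbb F_q$. The test accepts if $X=(o_i-c_i)_{i\in[K]}\in H$.

The *base system* has a variable for each player and each $K$-tuple of questions she may receive. It has a constraint for each random string of the test, with $q^2$ admissible tuples. The number $n_0$ of constraints satisfies
$$\ln n_0=O\bigl(K\ln|\mathcal E|+K^2R\ln q\bigr).\tag{4}$$

The next lemma is a quantitative form of Chan's analysis. The argument over the blocks of a projection goes back to [17].

**Lemma A.1.** *If the Label Cover instance has value 1, some assignment passes the test with probability at least $1-K^2\nu$. If its value is at most $\sigma$, then for every assignment and every non-zero $\xi\in\mathbb F_q^K$,*
$$\bigl|\mathbb E\,\chi(\langle\xi,X\rangle)\bigr|\le K^2\nu^{-3/2}\sqrt\sigma,$$
*where $\chi$ is a fixed non-trivial additive character of $\mathbb F_q$.*

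*Proof.* Given a labeling of value 1, each player reads each of her strings at the label of the accompanying vertex and returns the sum. Unless one of these $K^2$ entries was replaced, $X_i$ is an affine function of $i$. This proves the first claim.

For the second claim, choose $j$ with $\xi_j\ne0$ and fix all randomness of the other rounds. Average $\chi(\xi_iX_i)$ over the noise of player $i$ in round $j$, and for $i=j$ also over $c_j$. The expectation becomes
$$\mathbb E_{(w,v)}\mathbb E_z[g_v(z)F(z)],\qquad F(z)=\mathbb E_y\prod_{i\ne j}f_{i,w}\bigl(z\circ\pi+(i-j)y\bigr).$$
Here $g_v$ depends only on $v$, each $f_{i,w}$ depends only on $i$ and $w$, and all these functions have modulus at most 1. Also $\mathbb Eg_v=0$, because for uniform $z$ the question of player $j$ is independent of $c_j$.

For a function $f$ on $\mathbb F_q^R$, let $\mathrm{Inf}_a(f)=\sum_{\theta:\theta_a\ne0}|\hat f(\theta)|^2$. Noise multiplies a Fourier coefficient of weight $r$ by $(1-\nu)^r$. So the influences of each $g_v$ and each $f_{i,w}$ sum to at most $\max_rr(1-\nu)^{2r}\le1/\nu$. Put $I_w(a)=\sum_{i\ne j}\mathrm{Inf}_a(f_{i,w})$, so that $\sum_aI_w(a)\le K/\nu$.

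Fix an edge and $b\in[R]$, and let $B=\pi^{-1}(b)$. Write $f_{i,w}=\bar f_i+\Delta_i$, where $\bar f_i$ averages out the coordinates in $B$. Telescoping twice gives, pointwise,
$$\Bigl|\prod_if_{i,w}-\prod_i\bar f_i-\sum_i\Delta_i\prod_{i'\ne i}\bar f_{i'}\Bigr|\le\sum_{i<i'}|\Delta_i\Delta_{i'}|,$$
where all indices differ from $j$.

Now fix $z$. Each argument $z\circ\pi+(i-j)y$ is uniform. Each term $\Delta_i\prod_{i'\ne i}\bar f_{i'}$ vanishes when averaged over the coordinates of $y$ in $B$. The function $\bar F(z)=\mathbb E_y\prod_i\bar f_i$ does not depend on $z_b$. By Cauchy–Schwarz,
$$\sqrt{\mathrm{Inf}_b(F)}\le\|F-\bar F\|_\infty\le\sum_{i<i'}\|\Delta_i\|_2\|\Delta_{i'}\|_2\le K\sum_i\|\Delta_i\|_2^2\le K\sum_{a\in B}I_w(a).$$

Since $\hat g_v(0)=0$, Parseval's identity and Cauchy–Schwarz yield
$$
\begin{aligned}
|\mathbb E_z[g_vF]|&\le\sum_b\sqrt{\mathrm{Inf}_b(g_v)\,\mathrm{Inf}_b(F)}\le K\sum_aI_w(a)\sqrt{\mathrm{Inf}_{\pi(a)}(g_v)}\\
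&\le K\sqrt{K/\nu}\,\Bigl(\sum_aI_w(a)\,\mathrm{Inf}_{\pi(a)}(g_v)\Bigr)^{1/2}.
\end{aligned}
$$
Label the vertices independently. Give $w$ the label $a$ with probability at least $\nu I_w(a)/K$, and give $v$ the label $b$ with probability at least $\nu\,\mathrm{Inf}_b(g_v)$. As the value is at most $\sigma$, the last sum has mean at most $K\sigma/\nu^2$ over the edges. Jensen's inequality finishes the proof. ∎

*Proof of Proposition 2.1.* We choose $L$ and an integer $k\ge16$ below. Put
$$K=\frac{2k}\eta,\qquad\sigma=q^{-4K},\qquad t'=\Bigl\lceil\frac{12\ln L}{k\ln q}\Bigr\rceil,\qquad t=\frac{2t'}\eta.$$
Both choices will satisfy $k=O_\eta(\ln L/\ln q)$. It follows that $Kt=O_\eta(\ln L/\ln q)\le\lambda$ and $2^t=L^{o(1)}$.

Take $t$ disjoint copies of the base system. Let $U$ be a sample, with error $L^{-3}$, of one uniform constraint from each copy. We regard each sampled tuple as the conjunction of its $t$ constraints. Then $d=Kt$ and $A=q^{2t}$.

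**Property 3.** If the formula is satisfiable, some assignment satisfies at least a fraction $1-tK^2\nu-L^{-3}\ge1-\eta$ of $U$.

**Property 4.** If the formula is unsatisfiable, the bound in Lemma A.1 is at most $\lambda^8q^{-2K}\le q^{-K}$. Let $I$ be a set of $k$ players. The restriction $H_I$ is a subspace of dimension 2. Expanding its indicator in characters shows that every assignment has
$$\Pr[X_I\in H_I]\le q^{2-k}+q^{-K}\le2q^{2-k}.$$

Given the sets $\Lambda(v)$, call a base constraint *bad* if one of its admissible tuples has at least $k$ entries in the respective sets. Assign each variable an independent uniform element of its set, or any value if the set is empty. Since $\lambda^4\le\sqrt q$, each bad constraint has a set $I$ for which $X_I\in H_I$ holds with probability at least $q^{-k/2}$. In each copy, the fraction of bad constraints is therefore at most
$$2^K\cdot q^{k/2}\cdot2q^{2-k}\le q^{-k/4},$$
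using $k\ge16$ and the fact that $q$ is large.

If an admissible tuple of $u\in U$ has at least $\eta d$ entries in the sets, then at least $t'$ of the $t$ parts of $u$ are bad. Otherwise the number of such entries would be below $t'K+tk=\eta d$. By Proposition 2.2 and a union bound over the choice of parts, the fraction of these $u$ is at most
$$2^t\bigl(q^{-kt'/4}+L^{-3}\bigr)\le2^{t+1}L^{-3}\le L^{-2}.$$

**Parameters for Setting A.** Let $k=100/\eta^2$. Then
$$\ln A\le\frac4\eta\Bigl(\frac{12\ln L}k+\ln q\Bigr)\le\eta\ln L.$$
Use Theorem A.1(b) with soundness $\lambda^{-1/(2c_0)}$. A number of parallel repetitions depending only on $\eta$ reduces the soundness to $\sigma$. We obtain $|\mathcal E|=N^{O_\eta(1)}$ and $R=e^{O_\eta(\sqrt\lambda)}\le\sqrt L$. By (4) and Proposition 2.2,
$$\ln|U|=O_\eta(\log N)+o(L).$$
Taking $L$ to be a sufficiently large constant multiple of $\lceil\log_2N\rceil$ gives $|U|\le e^{\eta L}$.

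**Parameters for Setting B.** Let $L=\Theta(\log N(\log\log N)^2)$ and $k=\lfloor\eta\ln L/(16c_0\ln q)\rfloor$. Then $t=O_\eta(1)$, so $A\le\lambda^{O_\eta(1)}$. Theorem A.1(a) gives $R\le q^{4Kc_0}\le\sqrt L$ and $\ln|\mathcal E|=O(\log N\log L)$. By (4) and Proposition 2.2,
$$\ln|U|=O\Bigl(\frac{\log N\log^2L}{\log\log L}\Bigr)+o(L)=o(L).$$

In both settings all steps take time $2^{O(L)}$, and properties 1 and 2 hold. ∎
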